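# Directed Treewidth and the Structural Hardness of Normal Logic Programs: Which Cycles Are Expensive?

Claude

*Autonomous unpublished manuscript*

## Abstract

Normal answer set programs of primal treewidth $k$ can be evaluated in time $2^{O(k\log k)}\cdot\mathrm{poly}(n)$, while $2^{O(k)}\cdot\mathrm{poly}(n)$ suffices for SAT. Under the Exponential Time Hypothesis (ETH) this gap is unavoidable, and positive cycles cause it. We ask which cyclic structures are responsible.

We give an algorithm that decides consistency and finds an optimal answer set in time $(d+2)^{O(k)}\cdot\mathrm{poly}(n)$, where $d$ is the *directed treewidth* of the positive dependency graph. No bound on the size or the undirected treewidth of the strongly connected components (SCCs) is needed.

Under ETH, the bound is tight for every single pattern of recursion, up to bounded duplication of atoms. Fix any digraph $H$, and consider the normal programs whose SCCs map homomorphically to $H$ with at most eight atoms per vertex. For these programs, the best base of the exponential in $k$ is $(\mathrm{dtw}(H)+2)^{\Theta(1)}$, with absolute constants.

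The algorithm rests on a counting argument, which also shows that an $n$-vertex digraph of directed treewidth $d$ has at most $(40d+41)^{2n}$ minimal feedback arc sets.

## 1 Introduction

In Answer Set Programming (ASP), every true atom needs a derivation that does not depend on the atom itself. This requirement makes reachability easy to express. It also has a price, which the parameter treewidth makes visible. A formula of treewidth $k$ can be solved in time $2^{O(k)}\cdot\mathrm{poly}(n)$. For normal programs, dynamic programming additionally records the order in which the atoms of a bag are derived, and takes time $2^{O(k\log k)}\cdot\mathrm{poly}(n)$ (Fichte and Hecher 2019). Under ETH this is optimal (Hecher 2022).

Hecher (2023) asked what it is about cycles and reachability that produces this hardness. He showed that derivation orders can store truth assignments, so that a formula of treewidth $k$ becomes a program of treewidth $O(k/\log k)$. He also matched the $2^{O(k\log\iota)}$ upper bound of Fandinno and Hecher (2021), where the *tightness* $\iota$ is the largest number of atoms that one SCC has in one bag. His paper closes by suggesting the study of parameters between treewidth and its directed variants.

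SCC size and tightness ignore how the arcs inside an SCC are directed. They can therefore be large for programs that turn out to be easy.

**Example 1 (Long Steps Forward, Short Steps Back).** Consider a program over atoms $a_1,\dots,a_n$, $n>k$, in which each rule uses atoms from a window of $k+1$ consecutive indices. Suppose that its positive dependencies are $a_i\to a_j$ for $i<j\le i+k$, and $a_{i+1}\to a_i$. The treewidth is $k$, all atoms form one SCC, and $\iota=k+1$. There are cycles of length $k+1$, and breaking all cycles requires deleting at least $\lfloor n/2\rfloor$ atoms. The bounds above give $2^{O(k\log k)}$. However, a path to a smaller index must visit every index in between, and the directed treewidth is $1$. Our algorithm solves all such programs in time $2^{O(k)}\cdot\mathrm{poly}(n)$.

This leads to three questions.

- Which property of the dependency graph governs the extra cost of normal ASP over SAT?
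- Does that property force hardness for every digraph that has it, or only for specially constructed ones?
- Do short cycles help when the SCCs are arbitrarily large?

**Contributions.** Write $k$ for the primal treewidth and $\mathrm{dtw}$ for directed treewidth.

- We solve consistency and optimization for normal programs in time $(d+2)^{O(k)}\cdot\mathrm{poly}(n)$, where $d$ is the directed treewidth of the positive dependency graph (Theorem 2). The reason is that $(d+2)^{O(k)}$ orderings of a bag suffice to accommodate all derivations (Theorem 1).
- For every fixed digraph $H$, we consider programs whose SCCs follow the pattern $H$, with at most eight copies of each vertex. Under ETH, they require a base of $(\mathrm{dtw}(H)+2)^{\Omega(1)}$, which matches the algorithm (Theorem 4). Two copies per vertex suffice for a dichotomy: under ETH, a class of patterns admits time $2^{O(k)}\cdot\mathrm{poly}(n)$ exactly if its directed treewidth is bounded (Corollary 2).
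- Programs whose positive cycles have length at most $\ell$ can be solved in time $\ell^{O(k)}\cdot\mathrm{poly}(n)$, regardless of SCC size (Corollary 4). We also obtain bounds for feedback sets in digraphs (Corollary 1).

**Related Work.** The closest upper bound is that of Fandinno and Hecher (2021), which is a special case of Theorem 2. The closest lower bounds are those of Hecher (2022; 2023). They concern dependency graphs designed for the reduction, whereas we work inside a prescribed digraph. The idea of storing assignments in derivation orders is taken from Hecher (2023). For answer set counting, which we do not treat, cycles have been broken using backdoors and feedback vertex sets (Eiter, Hecher, and Kiesel 2021; Hecher and Kiesel 2023).

Directed width measures alone do not make ASP tractable (Bliem, Ordyniak, and Woltran 2016). The classical algorithms for directed treewidth concern a bounded number of paths (Johnson et al. 2001; de Oliveira Oliveira 2016), while a derivation may be any acyclic subgraph. For directed feedback sets, Bonamy et al. (2018) show an ETH-tight dependency of $2^{\Theta(k\log k)}$ on treewidth, and $2^{O(k)}$ for planar digraphs.

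Our decomposition lemma adapts the separator recursion of Johnson et al. (2001). Keeping only representative partial solutions is an established technique, see Bodlaender et al. (2015). The lower bound uses the brambles of Masařík et al. (2022).

## 2 Preliminaries

Digraphs are finite and have no loops or parallel arcs. Opposite arcs are allowed. Paths and cycles are directed, SCCs are vertex sets, and logarithms are binary. Acyclic subgraphs are spanning and are identified with their arc sets. We write $\mathrm{mas}(D)$ for the number of inclusion-maximal acyclic subgraphs of $D$. Their complements are the minimal feedback arc sets.

An *ordering* is a strict linear order. Let $A$ be an acyclic digraph and $X\subseteq V(A)$. An ordering $<$ of $X$ *respects* $A$ if $u<v$ for all distinct $u,v\in X$ such that $A$ has a path from $u$ to $v$. Equivalently, $<$ extends to a topological ordering of $A$.

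**Proposition 1 (Schwikowski and Speckenmeyer 2002).** *The minimal feedback arc sets of a digraph can be enumerated with polynomial delay.*

**Tree Decompositions (TDs).** A TD $(T,\chi)$ of a graph assigns a bag $\chi(t)$ of vertices to each node $t$ of a rooted tree $T$. Every edge lies in a bag, and the nodes containing any given vertex form a nonempty subtree. The width is the largest bag size minus one, and the treewidth is the smallest width of a TD. In running times we assume $k\ge1$. For treewidth $k$, a TD of width $O(k)$ can be computed in time $2^{O(k)}\cdot\mathrm{poly}(n)$ (Bodlaender et al. 2016).

**Answer Set Programming (ASP).** A *normal rule* $r$ has the form
$$a\leftarrow b_1,\dots,b_m,\neg c_1,\dots,\neg c_l,$$
where the head $a$ may be absent. Put $B_r^+=\{b_1,\dots,b_m\}$ and $B_r^-=\{c_1,\dots,c_l\}$. We assume $a\notin B_r^+$, since other rules are redundant. A *normal program* $\Pi$ is a finite set of such rules. In running times, $n$ denotes the input size.

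The *primal graph* $G_\Pi$ joins two atoms if they occur in a common rule. The treewidth of $\Pi$ is that of $G_\Pi$, and likewise for CNF formulas. For $R\subseteq\Pi$, the digraph $D_R$ on the atoms of $\Pi$ has an arc from each atom of $B_r^+$ to the head of $r$, for every $r\in R$ with a head. The *dependency graph* is $D_\Pi$.

A rule is *active* in a set $I$ of atoms if its head is in $I$, $B_r^+\subseteq I$, and $B_r^-\cap I=\emptyset$. We use the standard characterization of answer sets (Ben-Eliyahu and Dechter 1994). A set $I$ is an *answer set* if it is a classical model of $\Pi$ and there is a set $R\subseteq\Pi$ of rules active in $I$ such that every atom of $I$ is a head in $R$ and $D_R$ is acyclic. *Consistency* asks whether an answer set exists.

ETH (Impagliazzo, Paturi, and Zane 2001) provides an $\varepsilon>0$ such that 3-SAT on $N$ variables cannot be solved in time $2^{\varepsilon N}\cdot\mathrm{poly}(N)$.

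**Directed Treewidth.** An arboreal decomposition of a digraph $H$ partitions $V(H)$ into nonempty sets $W_t$, indexed by the nodes of a rooted tree, and gives each tree edge $e$ a guard $S_e\subseteq V(H)$. The union of the sets below $e$ must avoid $S_e$, and no walk in $H-S_e$ may leave this union and return to it. The width is $\max_t|W_t\cup\bigcup_{e\ni t}S_e|-1$, and $\mathrm{dtw}(H)$ is the smallest width (Johnson et al. 2001).

**Proposition 2 (Johnson et al. 2001).** *Suppose that $\beta$ assigns to every $S\subseteq V(H)$ with $|S|\le w$ an SCC $\beta(S)$ of $H-S$, such that $S'\subseteq S$ implies $\beta(S)\subseteq\beta(S')$. Then $\mathrm{dtw}(H)\ge w$.*

A *bramble* is a set of nonempty vertex sets, each inducing a strongly connected subgraph, any two of which intersect or are joined by arcs in both directions. Its *size* is the number of members. Its *congestion* is the largest number of members containing one vertex.

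**Proposition 3.**

1. *(Masařík et al. 2022, Theorem 1.2, with a rounded exponent.) There is a constant $\gamma>0$ such that every nonempty digraph $H$ has a bramble of congestion at most $8$ and size at least $\gamma\cdot\mathrm{dtw}(H)^{1/49}$.*
2. *(Kawarabayashi and Kreutzer 2015; see Masařík et al. 2022, Section 1.) For every $s$, each digraph of sufficiently large directed treewidth has a bramble of congestion at most $2$ and size at least $s$.*

**Shapes and Separability.** The following notion makes "pattern of recursion" precise.

**Definition 1.** Let $H$ be a nonempty digraph and $c\ge1$. A digraph $D$ has *$c$-shape $H$* if every SCC $K$ of $D$ admits a map $f:K\to V(H)$ that is at most $c$-to-one and sends the arcs of $D[K]$ to arcs of $H$. A program has $c$-shape $H$ if its dependency graph does.

For an integer $b\ge1$, call $D$ *$b$-separable* if for every $W\subseteq V(D)$ there is a set $S$ of at most $b$ vertices such that each SCC of $D-S$ contains at most $|W|/2$ vertices of $W$.

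**Lemma 1.** *A digraph of $c$-shape $H$ is $c(\mathrm{dtw}(H)+1)$-separable. In particular, every nonempty digraph $D$ is $(\mathrm{dtw}(D)+1)$-separable.*

The second statement is due to Reed (1999). Appendix B contains the proof.

## 3 Decreasing the Number of Orderings via Directed Treewidth

A bag $X$ has $|X|!$ orderings. We show that a much smaller family is enough when the dependency graph has small directed treewidth.

**Theorem 1 (Few Orderings).** *Let $D$ be a $b$-separable digraph and $X\subseteq V(D)$. There is a set $\Sigma$ of at most $(40b+1)^{2|X|}$ orderings of $X$ such that every acyclic subgraph of $D$ is respected by a member of $\Sigma$. Given only $D$ and $X$, such a set can be computed in time $(40b+1)^{2|X|}\cdot\mathrm{poly}(|V(D)|)$.*

The difficulty is that a directed separator only meets closed walks. Arbitrarily many arcs may bypass it, so orderings that agree on the separator cannot simply be glued together. We therefore count *maximal* acyclic subgraphs. Each of them is determined by few local comparisons together with an ordering of a set of guards. There are at most half as many guards as vertices in $X$, and they are handled recursively.

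### 3.1 Reconstructing Derivations from Local Comparisons

**Lemma 2 (Reconstruction).** *Let $G$ be a digraph and $Y\subseteq V(G)$. For each $x\in V(G)\setminus Y$, let $N(x)\subseteq V(G)$ satisfy:*

- *(a) $N(x)$ contains the SCC of $x$ in $G-Y$;*
- *(b) every cycle through $x$ that meets $Y$ also meets $N(x)\cap Y$.*

*Let $M,M'$ be maximal acyclic subgraphs of $G$ with topological orderings $<$ and $<'$. If these orderings agree on $Y$ and on every set $N(x)$, then $M=M'$.*

*Proof.* Call an arc *disputed* if it belongs to exactly one of $M,M'$. Suppose that a disputed arc $(v,u)$ lies in $M'\setminus M$. Then $v<'u$. By maximality, $M$ contains a path $P$ from $u$ to $v$. This path increases in $<$ and forms a cycle with $(v,u)$. Arcs in $M\setminus M'$ are symmetric.

We first show that $v\notin Y$. Otherwise $u\notin Y$, because the orderings agree on $Y$ and disagree on $\{u,v\}$. By (b), $P$ contains some $h\in N(u)\cap Y$, so $u<h\le v$. Agreement on $N(u)$ gives $u<'h$, and agreement on $Y$ gives $h\le'v$. This contradicts $v<'u$. Hence no disputed arc has its tail in $Y$.

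Number the SCCs of $G-Y$ so that arcs between different SCCs go from smaller to larger numbers. Give each vertex outside $Y$ the number of its SCC. Assume that disputed arcs exist, and choose one, $(v,u)$, whose tail has the largest number. By symmetry, it lies in $M'\setminus M$. Let $P$ be as above.

By (a), $u$ and $v$ are not in the same SCC of $G-Y$. So either $u\in Y$, or $u$ has a larger number than $v$. In both cases $P$ meets $Y$. Let $g$ be its first vertex in $Y$. All vertices before $g$ on $P$ have larger numbers than $v$. By the choice of $(v,u)$, the arcs of $P$ up to $g$ are undisputed, and thus belong to $M'$. Therefore
$$v<'u\le'g.$$
By (b), $P$ also contains some $h\in N(v)\cap Y$. We have $g\le h<v$. Agreement on $Y$ and on $N(v)$ gives $g\le'h<'v$, a contradiction. ∎

**Example 2.** Maximality cannot be dropped. Take the cycle $x\to y_1\to y_2\to x'\to x$, with $Y=\{y_1,y_2\}$, $N(x)=\{x,y_2\}$, and $N(x')=\{x',y_1\}$. The orderings $x,y_1,y_2,x'$ and $y_1,x',x,y_2$ agree on all three sets. Their sets of increasing arcs differ, and together they even cover the cycle. The second of these sets is not maximal.

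**Finding the Guards.** The next lemma provides the sets to which Lemma 2 will be applied.

**Lemma 3 (Halving).** *Let $D$ be $b$-separable and $X\subseteq V(D)$. Given $b$, one can compute in time $3^{|X|}\cdot\mathrm{poly}(|V(D)|)$ a set $X'\subseteq V(D)$ with $|X'|\le|X|/2$, and pairs $(Z_j,S_j)$, such that:*

1. *the sets $Z_j$ are disjoint and cover $X\setminus X'$;*
2. *$Z_j$ is an SCC of $D-S_j$, where $S_j\subseteq X'$;*
3. *$|S_j|\le8b$ and $|Z_j\cap X|\le16b$.*

*Proof.* A *$W$-separator* is a set of at most $b$ vertices whose removal leaves at most $3|W|/4$ vertices of $W$ in each SCC. By Lemma 7 in Appendix B, one can be found in time $3^{|W|}\cdot\mathrm{poly}(|V(D)|)$.

We process pairs $(Z,S)$ such that $Z$ is an SCC of $D-S$, $S\subseteq X'$, and $|S|\le8b$. Initially $X'=\emptyset$, and the pairs are $(Z,\emptyset)$ for the SCCs $Z$ of $D$.

If $|Z\cap X|\le16b$, output the pair. Otherwise *split* it. Let $Q$ be the union of a $(Z\cap X)$-separator and an $S$-separator, both taken in $D$, and add $Q$ to $X'$. For each SCC $Z'$ of $D[Z\setminus Q]$, let $K$ be the SCC of $D-Q$ containing $Z'$, and process
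$$(Z',S'),\qquad S'=Q\cup(S\cap K).$$

The invariant is preserved. We have $S'\subseteq X'$ and $|S'|\le2b+\frac34\cdot8b=8b$. The set $Z'$ avoids $S'$. The SCC of $D-S'$ containing $Z'$ avoids $Q$, so it lies in $K$. It therefore avoids $S$ as well, so it lies in $Z\setminus Q$ and equals $Z'$. Since $|Z'\cap X|\le\frac34|Z\cap X|$, the process ends, and properties 1–3 hold.

It remains to bound $|X'|$. Consider a pair with $\nu=|Z\cap X|/(16b)>1$. We show by induction that it causes at most $4\nu-3$ splits, including its own.

- If no child is split, there is $1\le4\nu-3$ split.
- If exactly one child is split, there are at most $1+(3\nu-3)\le4\nu-3$ splits.
- If at least two children are split, there are at most $1+4\nu-6$ splits.

Thus there are at most $|X|/(4b)$ splits in total. Each adds at most $2b$ vertices to $X'$. Finally, splits occur only if $|X|>16b$, so every set $W$ for which we need a separator has size at most $|X|$. ∎

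**The Construction.** For $U\subseteq V(D)$, the *torso* $D\langle U\rangle$ has vertex set $U$. It has an arc $(u,v)$, $u\ne v$, if $D$ has a path from $u$ to $v$ with no inner vertex in $U$. If $A$ is an acyclic subgraph of $D$, then $A\langle U\rangle$ is an acyclic subgraph of $D\langle U\rangle$ with the same reachability on $U$ as $A$.

*Proof of Theorem 1.* Put $X_0=X$. Apply Lemma 3 to $D$ and $X_i$ to obtain $X_{i+1}$, until $X_r=\emptyset$. Define
$$U_i=X_i\cup\dots\cup X_r,\qquad G_i=D\langle U_i\rangle.$$
Then $|U_i|\le2|X_i|$. We claim that for $i<r$,
$$\mathrm{mas}(G_i)\le(40b+1)^{|X_i|}\cdot\mathrm{mas}(G_{i+1}).\tag{$*$}$$

Fix $i$, put $Y=U_{i+1}$, and let $(Z_j,S_j)$ be the pairs computed for $X_i$. Each $x\in U_i\setminus Y$ lies in $X_i\setminus X_{i+1}$, and hence in a unique $Z_j$. Set
$$N(x)=N_j:=S_j\cup(Z_j\cap U_i).$$
A closed walk of $G_i$ expands to a closed walk of $D$ that visits the same vertices of $U_i$. If it contains $x$ and avoids $S_j$, it stays in $Z_j$. Since $S_j\subseteq Y$, conditions (a) and (b) of Lemma 2 hold in $G_i$. Each $Z_j$ contains at most $16b$ vertices of $U_i\setminus Y$, so
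$$\sum_{x\in U_i\setminus Y}|N(x)|\le8b|X_i|+16b|U_i|\le40b|X_i|.$$

Fix one topological ordering for each maximal acyclic subgraph of $G_{i+1}$. Let $M$ be a maximal acyclic subgraph of $G_i$. Then $M\langle Y\rangle$ is an acyclic subgraph of $G_{i+1}$. Extend it to a maximal one, and let $\tau$ be the ordering fixed for the latter. As $\tau$ respects $M$, it extends to a topological ordering $<$ of $M$. By Lemma 2, $M$ is determined by $\tau$ and the restrictions of $<$ to the sets $N_j$.

There are at most $\mathrm{mas}(G_{i+1})$ choices of $\tau$. Given $\tau$, an ordering of $N_j$ arises by inserting the vertices of $N_j\setminus Y$ one at a time, each in at most $|N_j|$ ways. So the number of choices for all restrictions is at most
$$\prod_{x\in U_i\setminus Y}|N(x)|\le(40b+1)^{|X_i|}.$$
Here we padded the product with ones to $|X_i|$ factors and used the AM–GM inequality. This proves $(*)$. Since $\mathrm{mas}(G_r)=1$ and $\sum_i|X_i|\le2|X|$, we get
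$$\mathrm{mas}(G_0)\le(40b+1)^{2|X|}.\tag{$**$}$$

Enumerate the maximal acyclic subgraphs of $G_0$ by Proposition 1. For each, take one topological ordering and put its restriction to $X$ into $\Sigma$. If $A$ is an acyclic subgraph of $D$, then $A\langle U_0\rangle$ is contained in one of the enumerated subgraphs, and the corresponding ordering respects $A$.

If $b$ is unknown, try $b=1,2,\dots$ until all separator searches succeed. The analysis uses only the separators that were found. ∎

### 3.2 The Algorithm and Its Consequences

Let $\Pi$ be a normal program with integer weights on its atoms. Take a TD of $G_\Pi$ of width $O(k)$ in the usual nice form. Root and leaves have empty bags. Every non-leaf node introduces an atom, forgets an atom, joins two children with the same bag, or *handles* one rule contained in its bag without changing the bag. Each rule is handled exactly once. Let $V_t$ be the set of atoms in bags at or below $t$, and let $\Pi_t$ be the set of rules handled there.

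**Definition 2.** A *partial solution* at $t$ is a pair $(I,R)$ with $I\subseteq V_t$ and $R\subseteq\Pi_t$ such that $I$ is a model of $\Pi_t$, all rules of $R$ are active in $I$, $D_R$ is acyclic, and every atom of $I\setminus\chi(t)$ is a head in $R$. Its weight is the total weight of $I$. Its *signature* is
$$\bigl(I\cap\chi(t),\ \mathrm{heads}(R)\cap\chi(t)\bigr).$$

The sets $I$ in partial solutions at the root are exactly the answer sets. We compute a table of partial solutions for every node, bottom-up, in two steps.

**Step 1: Generate Candidates.** From the entries of the child tables, form the following pairs, and discard those that are not partial solutions at $t$.

| Node $t$ | Candidates |
|---|---|
| leaf | $(\emptyset,\emptyset)$ |
| introduces $a$ | $(I,R)$ and $(I\cup\{a\},R)$ |
| forgets $a$ | $(I,R)$ |
| handles $r$ | $(I,R)$ and $(I,R\cup\{r\})$ |
| join | $(I_1\cup I_2,R_1\cup R_2)$, if $I_1\cap\chi(t)=I_2\cap\chi(t)$ |

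**Step 2: Keep Representatives.** Compute the family $\Sigma_t$ of Theorem 1 for the whole dependency graph $D_\Pi$ and $X=\chi(t)$. For each signature and each ordering in $\Sigma_t$, consider the candidates with this signature whose graph $D_R$ is respected by the ordering. Keep one of minimum weight, if there is any.

**Theorem 2 (Upper Bound).** *Let $\Pi$ be a normal program of treewidth $k$ such that $D_\Pi$ is $b$-separable. In time $(b+1)^{O(k)}\cdot\mathrm{poly}(n)$, one can decide consistency and, if $\Pi$ is consistent, compute an answer set of minimum weight. In particular, time $(\mathrm{dtw}(D_\Pi)+2)^{O(k)}\cdot\mathrm{poly}(n)$ suffices.*

*Proof.* By Lemma 6 in Appendix A, the root table contains an optimal answer set whenever one exists. Otherwise it is empty. The table at $t$ has at most $3^{|\chi(t)|}|\Sigma_t|=(b+1)^{O(k)}$ entries, each of polynomial size. Both steps take time polynomial in $n$ and this bound. The last statement follows from Lemma 1. ∎

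Theorem 2 also covers head-cycle-free disjunctive programs, because shifting (Ben-Eliyahu and Dechter 1994) changes neither $G_\Pi$ nor $D_\Pi$. It contains the bound of Fandinno and Hecher (2021): in an $\iota$-tight program, every SCC has a TD with bags of size at most $\iota$, so $D_\Pi$ is $\iota$-separable. Example 1 shows that the improvement can be as large as from $2^{O(k\log k)}$ to $2^{O(k)}$.

The argument also has consequences outside ASP.

**Corollary 1 (Feedback Sets).** *Let $D$ have $n$ vertices and directed treewidth $d$.*

1. *$D$ has at most $(40d+41)^{2n}$ minimal feedback arc sets.*
2. *If the underlying undirected graph has treewidth $k$, then minimum-weight feedback vertex and arc sets can be found in time $(d+2)^{O(k)}$ times a polynomial in the input size.*

*Proof.* Item 1 is $(**)$ for $X=V(D)$ and $b=d+1$. Item 2 is proved in Appendix A. ∎

The polynomial dependence of the base on $d$ in item 1 is necessary. The bidirected complete bipartite graph $K_{d,n-d}$ has directed treewidth at most $d$. Order its $d$-vertex side and place each other vertex in one of the $d+1$ gaps. This gives $(d+1)^{n-d}$ distinct maximal acyclic subgraphs.

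## 4 Further Insights: A Matching Lower Bound for Every Shape

We now show that every digraph of large directed treewidth, once its vertices may be copied a few times, can be used to decrease the treewidth of SAT instances.

### 4.1 Decreasing Treewidth Within a Prescribed Shape

An SCC of a fixed shape has bounded size, so it cannot extend along a whole TD. We use each SCC only once, as a *channel* that compares two permutations across one edge of the TD.

**Lemma 4 (Channel).** *Let $s\ge2$, and let $H$ have a bramble of congestion at most $c$ and size at least $6s$. There are a set $V_C=V^\uparrow\mathbin{\dot\cup}V^\downarrow$, a subset $J$ of size at most $4s$, an at most $c$-to-one map $f:V_C\to V(H)$, and digraphs $C(\pi,\rho)$ on $V_C$, for all permutations $\pi,\rho$ of $\{1,\dots,s\}$, such that:*

1. *$f$ sends the arcs of $C(\pi,\rho)$ to arcs of $H$;*
2. *the in-neighbors of a vertex in $V^\uparrow$ depend only on $\pi$, and those of a vertex in $V^\downarrow$ only on $\rho$;*
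3. *every arc between $V^\uparrow$ and $V^\downarrow$ has both ends in $J$;*
4. *$C(\pi,\rho)$ is acyclic if and only if $\pi=\rho$.*

*Proof.* First define a digraph $A(\pi,\rho)$ on vertices $x_i,y_i,z_i$, $1\le i\le s$, with arcs
$$z_i\to x_i\to y_i,\qquad x_{\pi(j)}\to x_{\pi(j+1)},\qquad y_{\rho(j)}\to z_{\rho(j+1)}\qquad(1\le j<s).$$
It has one path visiting all $x_i$ in the order $\pi$, and another visiting them in the order $\rho$. So it has a cycle if $\pi\ne\rho$. If $\pi=\rho$, listing the triples $z_i,x_i,y_i$ in the order $\pi$ gives a topological ordering.

Next, take disjoint copies of $6s$ members of the bramble. Let $V_C$ be their union and $f$ the natural map. Call a pair $(u,v)$ *available* if $(f(u),f(v))$ is an arc of $H$. Each copy is strongly connected by available arcs.

Any two copies are joined by available arcs in both directions. For disjoint members, this is the definition of a bramble. If two distinct members share a vertex, one of them has at least two vertices. The shared vertex has an in-neighbor and an out-neighbor in that member, which gives both arcs.

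Assign two copies $B_w^-,B_w^+$ to each of the $3s$ vertices $w$ of $A(\pi,\rho)$. The *gadget* of $w$ consists of three parts, all made of available arcs:

- one arc $(p,q)$ from $B_w^-$ to $B_w^+$;
- a spanning tree of $B_w^-$ directed towards $p$;
- a spanning tree of $B_w^+$ directed away from $q$.

The gadget is acyclic, and in it every vertex of $B_w^-$ reaches every vertex of $B_w^+$. For all distinct $w,w'$, fix an available arc from $B_w^+$ to $B_{w'}^-$. Let $C(\pi,\rho)$ consist of all gadgets, together with the fixed arc for each arc $(w,w')$ of $A(\pi,\rho)$. It has a cycle exactly if $A(\pi,\rho)$ does. This gives items 1 and 4.

Let $V^\uparrow$ consist of the gadgets of the $x_i$, and let $V^\downarrow$ be the rest. Item 2 follows from the definition of $A(\pi,\rho)$. The only arcs between the two sides are the $2s$ fixed arcs for $z_i\to x_i$ and $x_i\to y_i$. Let $J$ be the set of their ends. ∎

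**Involved Atoms.** Fix $H$, $c$, and $s$ as in Lemma 4. Let $F$ be a CNF formula with a TD $(T,\chi)$ of width $k$. By duplicating nodes, we may assume that each node has at most two children, and that each clause is assigned to its own node, whose bag contains its variables.

Color the variables top-down with $k+1$ colors so that the variables of each bag have distinct colors. Put $g=\lfloor\log s!\rfloor$, and divide the colors into $m=\lceil(k+1)/g\rceil$ groups of size at most $g$. Let $\chi_i(t)$ be the set of variables of $\chi(t)$ with a color in group $i$. We use the following atoms.

- For each node $t$, group $i$, and assignment $\alpha$ of $\chi_i(t)$, there is a *selector* $a_{t,i}^\alpha$.
- For each edge $e$ of $T$, group $i$, and $v\in V_C$, there is a *channel atom* $v_{e,i}$.
- For each node $t$ with a clause, there is an atom $\mathit{sat}_t$.

For each edge $e=(t,t')$, with $t$ the parent, and each $i$, fix an injection from the assignments of $\chi_i(t)\cap\chi_i(t')$ to the permutations of $\{1,\dots,s\}$. One exists because $2^g\le s!$. For an assignment $\alpha$ of $\chi_i(t)$ or $\chi_i(t')$, let $\pi_{e,i}(\alpha)$ be the image of its restriction. Let $\mathrm{In}(v,\pi)$ be the set of in-neighbors of $v\in V_C$ when the permutation of its own side is $\pi$.

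**The Reduction.** The program $\Pi_F$ has three blocks. They range over all nodes $t$, edges $e=(t,t')$, groups $i$, and assignments $\alpha$.

*Block 1: Choice of Assignments.*
$$a_{t,i}^\alpha\leftarrow\{\neg a_{t,i}^{\alpha'}:\alpha'\ne\alpha\}\tag{1}$$

*Block 2: Channels.*
$$v_{e,i}\leftarrow a_{t,i}^\alpha,\ \{u_{e,i}:u\in\mathrm{In}(v,\pi_{e,i}(\alpha))\}\qquad\text{for }v\in V^\uparrow\tag{2}$$
$$v_{e,i}\leftarrow a_{t',i}^\alpha,\ \{u_{e,i}:u\in\mathrm{In}(v,\pi_{e,i}(\alpha))\}\qquad\text{for }v\in V^\downarrow\tag{3}$$
$$\leftarrow\neg v_{e,i}\qquad\text{for }v\in V_C\tag{4}$$

*Block 3: Clauses, for nodes $t$ that have one.*
$$\mathit{sat}_t\leftarrow a_{t,i}^\alpha\qquad\text{if }\alpha\text{ makes a literal of the clause true}\tag{5}$$
$$\leftarrow\neg\mathit{sat}_t\tag{6}$$

**Theorem 3 (Treewidth Decrease).** *Fix $s\ge2$ and a digraph $H$ with a bramble of congestion at most $c$ and size at least $6s$. Given a CNF formula $F$ and a TD of width $k$, the normal program $\Pi_F$ is computable in polynomial time and has $c$-shape $H$. Its answer sets correspond bijectively to the models of $F$. Its treewidth is at most*
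$$\frac{48(k+1)}{\log s}+\kappa,$$
*where $\kappa$ depends only on $H$, $c$, and $s$.*

*Proof. Shape.* Selectors have no incoming arcs in the dependency graph, and the atoms $\mathit{sat}_t$ have no outgoing arcs. No arc joins different channels. So every SCC with at least two atoms lies in one channel, and the map $f$ of Lemma 4 applies.

*Correctness.* Selectors are defined only by (1), so an answer set contains exactly one selector for each pair $(t,i)$. Fix such a selection. The other rules with a head are negation-free, so their least model determines all remaining atoms.

In a channel, each atom has exactly one rule whose selector is true. The other body atoms of this rule are its in-neighbors in $C(\pi,\rho)$, where $\pi$ and $\rho$ encode the selections at the two ends of the edge. All atoms of the channel are derivable exactly if this digraph is acyclic, that is, if $\pi=\rho$. Hence (4) holds exactly if the selected assignments agree along every edge of $T$. In that case they are the restrictions of a unique assignment of $F$. Rules (5) and (6) require this assignment to be a model.

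*Treewidth.* Give node $t$ a bag $K_t$ consisting of $\mathit{sat}_t$, if it exists, and the copies of $J$ in all channels on edges incident to $t$. Then $|K_t|\le12sm+1$. For each group $i$, attach a new leaf to $t$. Its bag contains $K_t$, the selectors of $(t,i)$, and the side belonging to $t$ of each of the at most three incident channels of group $i$.

By item 3 of Lemma 4, every rule lies in one of these leaf bags. An atom in a copy of $J$ occurs at the two ends of its edge and at their new leaves. The atom $\mathit{sat}_t$ occurs at $t$ and its new leaves. Every other atom occurs in a single bag. So this is a TD, of width at most $12sm+s!+3c|V(H)|$. From $s!\ge s^{s/2}$ we get $g\ge(s\log s)/4$, and thus $12sm\le48(k+1)/\log s+12s$. ∎

### 4.2 Which Cycles Are Expensive?

**Theorem 4 (Characterization).** *There are absolute constants $\lambda,\delta>0$ such that the following holds for every nonempty digraph $H$, with $d=\mathrm{dtw}(H)$. Consistency of normal programs of $8$-shape $H$ and treewidth $k$*

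1. *can be decided in time $(d+2)^{\lambda k}\cdot\mathrm{poly}(n)$;*
2. *cannot be decided in time $(d+2)^{\delta k}\cdot\mathrm{poly}(n)$ unless ETH fails, even if the algorithm and the polynomial may depend on $H$.*

*Proof.* Item 1 follows from Lemma 1 and Theorem 2 with $b=8(d+1)$.

For item 2, assume ETH with constant $\varepsilon$, and put $s=\lfloor\gamma d^{1/49}/6\rfloor$. There is an absolute constant $d_0$ such that $s\ge\max\{2,(d+2)^{1/50}\}$ whenever $d\ge d_0$. Define
$$\delta=\min\left\{\frac{\varepsilon}{2400},\ \frac{\varepsilon}{2\log(d_0+2)}\right\}.$$
Let $F$ be a 3-CNF formula on $N$ variables.

If $d\ge d_0$, apply Proposition 3(1) and Theorem 3, starting from the TD with a single bag. The resulting program has $8$-shape $H$ and treewidth $k\le2400N/\log(d+2)+\kappa$.

If $d<d_0$, use the standard encoding with rules $x\leftarrow\neg\bar x$ and $\bar x\leftarrow\neg x$ for each variable and one constraint per clause. Its dependency graph has no arcs, so it has $8$-shape $H$. Its treewidth is $k\le2N$.

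In both cases, $(d+2)^{\delta k}$ is at most $2^{\varepsilon N}$ times a constant depending on $H$. An algorithm as in item 2 would therefore contradict ETH. ∎

To separate single-exponential from superexponential behavior, two copies per vertex are enough.

**Corollary 2 (Dichotomy).** *Assume ETH. Let $\mathcal H$ be any class of nonempty digraphs, and fix $c\ge2$. Consider the normal programs that have $c$-shape $H$ for some $H\in\mathcal H$. Their consistency can be decided in time $2^{O(k)}\cdot\mathrm{poly}(n)$ if and only if $\mathcal H$ has bounded directed treewidth.*

*Proof.* The bounded case follows from Lemma 1 and Theorem 2. In the unbounded case, Proposition 3(2) provides, for every $s\ge2$, a member of $\mathcal H$ to which Theorem 3 applies with congestion $2$. An algorithm with running time $2^{Ck}\cdot\mathrm{poly}(n)$ then solves 3-SAT in time $2^{48CN/\log s}\cdot\mathrm{poly}(N)$. For large $s$, this contradicts ETH. ∎

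Theorem 4 also limits what other measures of cyclicity can achieve. Call a function $\mu$ from digraphs to $[2,\infty)$ *robust* if there is a constant $e$ such that $\mu(D)\le\mu(H)^e$ whenever $D$ has $8$-shape $H$. Examples, after adding $2$, are the largest size, the largest feedback vertex number, and the largest undirected treewidth of an SCC.

**Corollary 3 (Optimality Among Robust Measures).** *Assume ETH. Let $\mu$ be robust, and suppose that consistency of normal programs can be decided in time $\mu(D_\Pi)^{O(k)}\cdot\mathrm{poly}(n)$. Then $\mathrm{dtw}(H)\le\mu(H)^{O(1)}$ for all nonempty digraphs $H$.*

*Proof.* For some constant $C$ independent of $H$, programs of $8$-shape $H$ are solved in time $\mu(H)^{Cek}\cdot\mathrm{poly}(n)$. Theorem 4 gives $\mu(H)^{Ce}>(\mathrm{dtw}(H)+2)^\delta$. ∎

Finally, we can bound the cost by the length of the cycles alone.

**Corollary 4 (Cycle Length).** *Let $\ell\ge2$. Consistency of normal programs whose dependency graph has no cycle longer than $\ell$ can be decided in time $\ell^{O(k)}\cdot\mathrm{poly}(n)$. Under ETH, there is an absolute $\delta'>0$ such that time $\ell^{\delta'k}\cdot\mathrm{poly}(n)$ is impossible for every fixed $\ell$.*

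*Proof.* Such a digraph has directed treewidth at most $\ell+1$ (Kintali 2014), so Theorem 2 applies. For the lower bound, let $H$ be the complete digraph on $\ell$ vertices. Its singletons form a bramble of congestion $1$, and programs of $1$-shape $H$ have no cycle longer than $\ell$. Argue as in Theorem 4, with $s=\lfloor\ell/6\rfloor$ for $\ell\ge12$ and with the standard encoding otherwise. ∎

## 5 Discussion and Conclusion

Two width measures together describe the cost of evaluating a normal program. The treewidth of the primal graph gives the exponent, and the directed treewidth of the dependency graph bounds the base. Under ETH, and allowing eight copies of each vertex, this base is optimal up to a fixed power for every pattern of recursion. Large SCCs, long cycles, and many atoms of one SCC in a bag do not by themselves make normal ASP harder than SAT.

We leave three questions open.

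- Theorem 4 and Corollary 2 allow copies of the vertices of $H$. We do not classify $1$-shapes. Planar digraphs have unbounded directed treewidth, and the planar algorithm of Bonamy et al. (2018) suggests that the boundary is different in that case.
- Our upper bound is an algorithm. It does not provide a polynomial-time translation to SAT of treewidth $O(k\log(d+2))$, because the orderings chosen for neighboring bags need not agree.
- Keeping representatives preserves existence and optimal weight, but not the number of answer sets. We do not know whether counting admits the same dependence on $d$.

## A Proof of Correctness

Call a partial solution at the root a *solution*. Every rule containing an atom of $V_t\setminus\chi(t)$ belongs to $\Pi_t$. Hence the *restriction* $(I\cap V_t,R\cap\Pi_t)$ of a solution $(I,R)$ is a partial solution at $t$.

**Lemma 5 (Exchange).** *Let $(I,R)$ be a solution. Let $(I',R')$ be a partial solution at $t$ with the same signature as the restriction of $(I,R)$. If some ordering of $\chi(t)$ respects both $D_R$ and $D_{R'}$, then*
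$$\bigl((I\setminus V_t)\cup I',\ (R\setminus\Pi_t)\cup R'\bigr)$$
*is a solution.*

*Proof.* The interpretation changes only on $V_t\setminus\chi(t)$. So satisfaction and activity are unchanged for rules outside $\Pi_t$, and $(I',R')$ takes care of the rules in $\Pi_t$. True atoms outside $V_t$ are heads in $R\setminus\Pi_t$. True atoms in $V_t\setminus\chi(t)$ are heads in $R'$. True atoms in $\chi(t)$ remain heads because the signatures are equal.

The digraphs $D_{R\setminus\Pi_t}$ and $D_{R'}$ are acyclic, and an atom incident to arcs of both lies in $\chi(t)$. A cycle in their union therefore splits into at least two paths between distinct atoms of $\chi(t)$, each lying in one of the two digraphs. Each such path ends later in the given ordering than it starts, which is impossible. ∎

**Lemma 6 (Representation).** *Let $t$ be a node. Every solution of minimum weight can be turned into a solution of minimum weight whose restriction is in the table of $t$, by changing only atoms of $V_t\setminus\chi(t)$ and rules of $\Pi_t$.*

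*Proof.* We use induction from the leaves. Apply the statement to the children of $t$, one after the other. At a join, the changes for the second child do not affect the restriction to the first. We obtain a solution $(I,R)$ of minimum weight whose restriction to $t$ is a candidate in Step 1.

Since $D_R$ is an acyclic subgraph of $D_\Pi$, some ordering in $\Sigma_t$ respects it. This ordering also respects $D_{R\cap\Pi_t}$. So Step 2 keeps a candidate $(I',R')$ with the same signature and no larger weight, such that the same ordering respects $D_{R'}$. Lemma 5 gives the required solution. ∎

*Proof of Corollary 1(2).* Use a nice TD of the underlying graph, in which each arc of $D$ is handled once, and compute the families $\Sigma_t$ for $D$.

For feedback arc sets, a partial solution is an acyclic set of retained arcs among those handled at or below $t$. There is only one signature. For feedback vertex sets, a partial solution is a set of retained vertices of $V_t$ such that the handled arcs between them form no cycle. Its signature is its intersection with $\chi(t)$. In both cases, the weight is that of the deleted elements.

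Step 1 tries both choices for each handled arc or introduced vertex, respectively, and at joins it unites entries with equal signatures. Step 2 is unchanged. The cycle argument of Lemma 5 and the induction of Lemma 6 apply with the retained subgraph in place of $D_R$. The running time is as in Theorem 2. ∎

## B Additional Proofs

*Proof of Lemma 1.* Let $D$ have $c$-shape $H$, and let $W\subseteq V(D)$. If no SCC of $D$ contains more than $|W|/2$ vertices of $W$, take $S=\emptyset$. Otherwise, exactly one SCC $K$ does. Let $f:K\to V(H)$ be its map. Give $v\in V(H)$ the weight $|f^{-1}(v)\cap W|$, and call a vertex set of $H$ *heavy* if its weight exceeds $|W|/2$. Any two heavy sets intersect.

Suppose that $H-Q$ has a heavy SCC $\beta(Q)$ for every $Q$ with $|Q|\le\mathrm{dtw}(H)+1$. For $Q'\subseteq Q$, the set $\beta(Q)$ lies in an SCC of $H-Q'$. That SCC is heavy and thus equals $\beta(Q')$. This contradicts Proposition 2.

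So some such $Q$ leaves no heavy SCC. Put $S=f^{-1}(Q)$, which has at most $c(\mathrm{dtw}(H)+1)$ vertices. An SCC of $D-S$ inside $K$ is mapped into an SCC of $H-Q$, so it contains at most $|W|/2$ vertices of $W$. Fewer than $|W|/2$ vertices of $W$ lie outside $K$. The second statement is the case $H=D$, $c=1$. ∎

**Lemma 7 (Computing Separators).** *Let $D$ be $b$-separable and $W\subseteq V(D)$. In time $3^{|W|}\cdot\mathrm{poly}(|V(D)|)$, one can find a set $S$ of at most $b$ vertices such that every SCC of $D-S$ contains at most $3|W|/4$ vertices of $W$.*

*Proof.* Try all partitions $W=W_0\cup W_1\cup W_2$ with $|W_1|,|W_2|\le3|W|/4$. For each, use a maximum flow to compute a smallest vertex set that contains $W_0$ and meets all paths from $W_2$ to $W_1$. After removing such a set, each SCC misses $W_1$ or $W_2$, and so satisfies the bound.

It remains to show that some partition gives a set of size at most $b$. Let $S^*$ be the set that separability provides for $W$. List the SCCs of $D-S^*$ in topological order. Take the shortest prefix containing at least $|W|/4$ vertices of $W$, or the whole list if there is none. Let $W_1$ be the part of $W$ in this prefix, $W_2$ the part in the remaining SCCs, and $W_0=W\cap S^*$. Each SCC contains at most $|W|/2$ vertices of $W$, so $|W_1|,|W_2|\le3|W|/4$. The set $S^*$ contains $W_0$ and meets all paths from $W_2$ to $W_1$. ∎
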